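\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Excitation Cost of the Power-Balance Parameterization of Euler-Lagrange Systems: Exact Conditions and Application to Robot Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we compare two regressions for the parameters of an Euler-Lagrange system with $n$ degrees of freedom: the $n$ equations of motion and the much simpler, scalar, \emph{power-balance} equation. The latter has been conjectured to be non-identifiable, and the designs that use it take its excitation as a hypothesis. We ask how many more frequencies it needs in the reference trajectory, and we give exact answers. For analytic models with $n\ge2$ the worst case is $n$ frequencies for the equations of motion and $n+1$ for the power balance, whatever the number of parameters. For serial arms with revolute joints we characterize the exciting references among all nonresonant ones, and we obtain the least number of frequencies for \emph{every} arm from its pattern of parallel axes. The equations of motion always need one. The power balance needs at most $\lceil\sqrt{n/2}\,\rceil$, or $\lceil\sqrt n\,\rceil$ with unknown viscous friction, and planar arms attain both bounds. The non-identifiability conjecture fails even for the robot and the reference simulated in the paper that raised it.
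\end{abstract}

\section{Introduction and Literature Review}

The usual regression for the parameters of an Euler-Lagrange (EL) system is obtained by filtering its equations of motion. We call it the torque regression. Another one follows from the fact that the supplied power is the derivative of the energy \cite{GK88,SL89}. It is scalar and contains no Coriolis terms, so it is far easier to implement. However, it keeps only one of the $n$ equations, and it is not obvious what is lost.

Ortega, Gromov, Nu\~no, Pyrkin and Romero \cite{ORT} concluded from simulations that the power-balance regression appears to be non-identifiable, and listed a proof as their first open problem. The regression was later used successfully in \cite{ROB}, where its excitation requirements are described as very high. Poor excitation has also been blamed for difficulties with friction terms \cite{PSW}. The recent controllers of \cite{CER}, which include viscous friction and are validated experimentally, converge under the \emph{assumption} that the power-balance regressor is interval exciting. These works do not determine which motions have that property.

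For linear plants such matters are settled by counting spectral lines, and the count grows linearly with the number of parameters \cite{BS}. It is known that nonlinearities can lower the count \cite{LK}. There are also sufficient frequency conditions for polynomial regressors \cite{KAR} and a rank test for signals generated by autonomous systems \cite{PAD}. For manipulators, persistency of excitation (PE) along the reference is necessary and sufficient for uniform global asymptotic stability of the Slotine-Li scheme \cite{LOR}. The parameter combinations that are identifiable when \emph{all} motions are available, called base parameters, are well understood \cite{GK90,MAY,WEN}. Individual exciting trajectories, on the other hand, are found numerically \cite{GK92,SWE}.

We address the following question, which to our knowledge has not been raised: \emph{how many more frequencies does the power balance need than the equations of motion?} Our contributions are these.
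\begin{enumerate}[{\bf C1}]
\item For analytic EL models with $n\ge2$, the worst-case numbers are exactly $n$ for the torque regression and $n+1$ for the power balance. The same explicit references work for all models.
\item For revolute arms we give necessary and sufficient excitation conditions for both regressions. They apply to multisine, polynomial and band-limited references that avoid finitely many integer resonances.
\item For every such arm and every given set of frequencies we decide whether the power balance can be excited, with or without viscous friction. When it can, almost all amplitudes do it.
\end{enumerate}

Section \ref{sec2} formulates the problem. General EL systems are treated in Section \ref{sec3} and manipulators in Section \ref{sec4}. Section \ref{sec5} states what remains open.

\medskip
\noindent{\bf Notation.} The imaginary unit is $\ii$, the vector of ones is $\mathbf 1$, and $(s)_+:=\max\{s,0\}$. We put $z:=\col(0,0,1)$ and denote by $R(\varphi)$ the rotation about $z$ by the angle $\varphi$. For a three-dimensional vector $x$ we write $x^\perp:=x_1+\ii x_2$ and $x^\parallel:=x_3$, so that $(R(\varphi)^\top x)^\perp=e^{-\ii\varphi}x^\perp$. Both dots and primes denote time derivatives. A bounded matrix signal $\Omega$ is PE if $\int_t^{t+T}\Omega^\top\Omega\ge\delta I$ for some $T,\delta>0$ and all $t\ge0$.

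\section{Torque and Power-Balance Regressions}\label{sec2}

In this section we define the two regressions and the property of the reference that governs their excitation.

\subsection{Problem formulation}

By an \emph{energy} we mean a function
$$
E(q,\dot q)=\tfrac12\dot q^\top M(q)\dot q+U(q),
$$
where $M=M^\top$ and $U$ are real analytic on $\rea^n$. No sign condition is imposed, since $E$ will be the difference of two candidate energies of the plant. Along any smooth trajectory,
\begin{equation}\label{tau}
\tau_E:=\frac{d}{dt}[M(q)\dot q]-\tfrac12\nabla_q[\dot q^\top M(q)\dot q]+\nabla U(q)
\quad\text{satisfies}\quad \dot E=\dot q^\top\tau_E .
\end{equation}

A \emph{model} is a list $E_1,\dots,E_p$ of energies that are linearly independent modulo constants. As in \cite{ORT}, the plant has energy $\sum_j\mathcal S_j(\theta)E_j$ with $\theta$ unknown. Let $\tau$ be the applied generalized force and $\mathcal H:=(\frac{d}{dt}+\lambda)^{-1}$, with $\lambda>0$. Up to exponentially decaying terms, the two regressions are
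\begin{align*}
\mathcal H[\tau]&=\Omega_\tau\,\mathcal S(\theta), &\Omega_\tau&:=\mathcal H[\tau_{E_1}\ \cdots\ \tau_{E_p}],\\
\mathcal H[\dot q^\top\tau]&=\Omega_P\,\mathcal S(\theta), &\Omega_P&:=\mathcal H[\dot E_1\ \cdots\ \dot E_p].
\end{align*}

\begin{definition}
An analytic reference $q_\star:\rea\to\rea^n$ is \emph{torque-rich} for the model if no nonconstant $E\in\operatorname{span}\{E_j\}$ has $\tau_E=0$ along it. It is \emph{power-rich} if no such $E$ is constant along it.
\end{definition}

By \eqref{tau}, power-rich implies torque-rich. When richness fails, different vectors $\mathcal S$ produce the same measurements along $q_\star$. A \emph{multisine with $r$ frequencies} is a reference
\begin{equation}\label{ms}
q_\star(t)=c+\sum_{j=1}^r\big(A_j\cos w_jt+B_j\sin w_jt\big),\qquad c,A_j,B_j\in\rea^n,
\end{equation}
with distinct $w_j>0$. Thus $r$ counts the frequencies of all the coordinates together. Our task is to find the least $r$ for which \eqref{ms} can be rich in each sense.

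\subsection{Richness and persistency of excitation}

The next lemma is standard. It connects the definition with the usual excitation hypotheses.

\begin{lemma}\label{lempe}
Let $\Omega$ be $\Omega_\tau$ or $\Omega_P$, and let ``rich'' have the corresponding meaning.
\begin{enumerate}[(i)]
\item Along a rich reference, $\int_{t_1}^{t_2}\Omega^\top\Omega>0$ whenever $t_1<t_2$.
\item Let $q_\star$ be a multisine and let $(q-q_\star,\dot q-\dot q_\star)\to0$. Then $\Omega$ is PE along $q$ if and only if $q_\star$ is rich. In that case the solutions of $\dot\Phi=-\lambda\Phi+\Omega^\top\Omega$ satisfy $\liminf_{t\to\infty}\det\Phi(t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the unfiltered regressor along $q_\star$. If $\Omega\xi=0$ on an interval, then $Y\xi=(\frac d{dt}+\lambda)\Omega\xi$ vanishes there, hence everywhere by analyticity. This gives (i).

For (ii), the signal $\Omega_\star(t):=\int_0^\infty e^{-\lambda s}Y(t-s)ds$ is almost periodic. Since $\Omega$ is the output of stable proper filters driven by continuous functions of $(q,\dot q)$, we have $\Omega-\Omega_\star\to0$. If $q_\star$ is not rich, then $\Omega\xi\to0$ for some $\xi\ne0$. If it is rich, then $\Omega_\star\xi$ is not the zero signal for any $\xi\neq0$, so $\Omega_\star^\top\Omega_\star$ has a positive definite mean. The averages over $[t,t+T]$ converge to this mean uniformly in $t$, hence $\Omega$ is PE. Finally, $\Phi(t)\ge e^{-\lambda t}\Phi(0)+e^{-\lambda T}\int_{t-T}^t\Omega^\top\Omega$.
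\end{proof}

\begin{remark}
For fully actuated manipulators, the tracking hypothesis in (ii) is ensured without any excitation by the controller of \cite{SL88}. The signal $\det\Phi$ is the scalar regressor $\Delta$ of the estimator in \cite{ORT}.
\end{remark}

\section{General Euler-Lagrange Systems}\label{sec3}

In this section we show that, in the worst case over all models, the power balance costs exactly one more frequency.

\begin{proposition}\label{progen}
Let $n\ge2$, and let $w_0,\dots,w_n>0$ be rationally independent.
\begin{enumerate}[(i)]
\item The reference $q_{\star i}=\cos w_it+\cos w_0t$ is power-rich for every model.
\item For all sufficiently small $\varepsilon\ne0$, the reference $q_{\star i}=\cos w_it+\varepsilon\sin w_{i+1}t$, where $w_{n+1}:=w_1$, is torque-rich for every model.
\item There is a polynomial model for which no multisine with at most $n-1$ frequencies is torque-rich, and none with at most $n$ frequencies is power-rich.
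\end{enumerate}
\end{proposition}

\begin{proof}
[Proof of (i)] Suppose $E=h$ along the reference. By Kronecker's theorem, $E=h$ at all points
$$
q_i=\cos\psi_i+\cos\psi_0,\qquad \dot q_i=-w_i\sin\psi_i-w_0\sin\psi_0 .
$$
Fix $q\in(-1,1)^n$, take $\psi_0=\pm\pi/2$ and put $s_i:=w_i\sqrt{1-q_i^2}>0$. Then $E(q,\dot q)=h$ for $\dot q_i=\epsilon_is_i+\epsilon_0w_0$ and all signs $\epsilon_0,\dots,\epsilon_n$. The coefficient of $\epsilon_i\epsilon_j$, for $1\le i<j$, gives $M_{ij}(q)=0$. The coefficient of $\epsilon_0\epsilon_i$ then gives $M_{ii}(q)=0$. Hence $M=0$ and $U=h$ on an open set, and $E$ is constant by analyticity.

\medskip\noindent
[An identity for $n$ frequencies] Consider \eqref{ms} with $r=n$, $c=0$ and arbitrary frequencies. With $x_j=\cos w_jt$, $y_j=\sin w_jt$ and $W=\diag\{w_1,\dots,w_n\}$, it reads
$$
q=Ax+By,\qquad \dot q=BWx-AWy .
$$
Suppose the linear map $(x,y)\mapsto(q,\dot q)$ is invertible. It transforms $\dot x=-Wy$, $\dot y=Wx$ into a system $\ddot q=Fq+G\dot q$. This system has no zero eigenvalue, so $F$ is invertible, and it has the first integrals
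$$
J_j:=x_j^2+y_j^2=\dot q^\top M_j\dot q+\dot q^\top N_jq+q^\top K_jq,\qquad M_j=M_j^\top .
$$
Evaluating $\dot J_j=0$ at a state with $\dot q=0$ we get
\begin{equation}\label{key}
(Fq)^\top N_jq=0\qquad\text{for all } q\in\rea^n,\ j=1,\dots,n .
\end{equation}
For $(A,B)=(I,0)$ the map is invertible, $F=-W^2$ and $J_j=q_j^2+\dot q_j^2/w_j^2$.

\medskip\noindent
[Proof of (ii)] Here $A=I$ and $B=\varepsilon P$, with $P$ the cyclic shift. We have $\ddot q=-W^2q+\varepsilon(W^2P-PW^2)y$. Therefore $G=\varepsilon G_\varepsilon$, where $G_\varepsilon$ is continuous in $\varepsilon$ and $G_0=(PW^2-W^2P)W^{-1}$ has exactly one nonzero entry in each row. At $(\varepsilon,q)=(0,\frac12\mathbf1)$ the following statements hold.
\begin{enumerate}[(a)]
\item The equations $J_j(q,\cdot)=1$ have $2^n$ nondegenerate real solutions. The polynomials in $\dot q$ of degree at most two that vanish on them form an $n$-dimensional space, with basis $J_j(q,\cdot)-1$.
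\item The $n$ vectors $M_jG_\varepsilon Fq$ are linearly independent.
\end{enumerate}
Indeed, the solutions are the vertices of a box, on which the square-free monomials are independent, and $G_0Fq$ has no zero entry. By the implicit function theorem and the lower semicontinuity of rank, (a) and (b) hold for all nearby $(\varepsilon,q)$.

Fix such a pair with $\varepsilon\ne0$. Let $\tau_E=0$ along the reference, so that $E=h$ along it. The reference is dense in the torus $\{J_1=\dots=J_n=1\}$. Applying (a) to $E(q,\cdot)-h$ gives $M(q)=\sum_jc_jM_j$ for some reals $c_j$.

Next substitute $\ddot q=Fq+G\dot q$ in $\tau_E$. The result has degree at most two in $\dot q$, and its linear part is $M(q)G\dot q$. By (a), each of its components is a combination of the $J_j(q,\cdot)-1$. By \eqref{key}, the linear parts of these polynomials vanish at $\dot q=Fq$. Hence $M(q)GFq=0$, and (b) forces all $c_j=0$. Thus $M=0$ and $U=h$ near $\frac12\mathbf1$, and $E$ is constant.

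\medskip\noindent
[Proof of (iii)] Choose $N\ge n$ with $\binom{N+n}{n}>(2N+1)^{n-1}$. Let the model span, modulo constants, all energies whose $M$ and $U$ are polynomials of degree at most $2N$. This class is invariant under translations, so we may take $c=0$.

Let $r\le n-1$. Along \eqref{ms}, the polynomials in $q$ of degree at most $N$ lie in a space of dimension at most $(2N+1)^{n-1}$. So some nonconstant polynomial $f$ of that degree vanishes along the reference, and $E=f^2$ has $\tau_E=0$ along it.

Let $r=n$. Assume first that $(x,y)\mapsto(q,\dot q)$ is invertible and that $M_1,\dots,M_n$ are linearly independent. By \eqref{key}, the matrix $[N_1q\ \cdots\ N_nq]$ is singular for all $q$. Cramer's rule gives polynomials $c_j(q)$ of degree at most $n-1$, not all zero, with $\sum_jc_j(q)N_jq=0$. Then
$$
E:=\sum_jc_j(q)\,(J_j-1)
$$
has no term linear in $\dot q$. It is an energy of the class, with $M=2\sum_jc_jM_j\ne0$, and it vanishes along the reference.

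The two assumptions amount to the nonvanishing of polynomials in $(A,B)$, and they hold at $(I,0)$. So they hold on a dense set. Failure of power-richness is a closed condition on $(A,B)$, being the vanishing of the Gram determinant of $\dot E_1,\dots,\dot E_p$ on $[0,1]$. It therefore occurs for all $(A,B)$, including those that use fewer frequencies.
\end{proof}

\begin{remark}
Affine changes of $q$ map models to models. Hence the references in (i) and (ii) can be shifted and scaled to fit in any ball.
\end{remark}

\section{Application to Robot Manipulators}\label{sec4}

In this section we show that manipulators need far fewer frequencies, and we compute the exact number.

\subsection{System energy}

\begin{assumption}\label{ass}
The plant is a serial arm with $n$ revolute joints and known kinematics. It has a fixed base and moves in a nonzero uniform gravity field of arbitrary direction. The ten inertial parameters of each link are unknown.
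\end{assumption}

Attach to link $i$ a frame with origin on joint axis $i$ and third vector along that axis. Let $\omega_i$, $v_i$ and $\gamma_i$ be the angular velocity, the velocity of the origin and the gravity vector, expressed in this frame. There are constant rotations $Q_i$ and constant vectors $l_i$ such that
\begin{equation}\label{rec}
\begin{gathered}
\omega_i=R(q_i)^\top(Q_i\omega_{i-1}+\dot q_iz),\qquad
v_i=R(q_i)^\top Q_i(v_{i-1}+\omega_{i-1}\times l_i),\\
\gamma_i=R(q_i)^\top Q_i\gamma_{i-1},
\end{gathered}
\end{equation}
with $\omega_0=v_0=0$ and $\gamma_0\ne0$. If $h_i$ is the gravity potential at the origin, a unit mass at the point $x$ of link $i$ has energy
\begin{equation}\label{point}
\big(\tfrac12|v_i|^2+h_i\big)+x^\top(v_i\times\omega_i-\gamma_i)+\tfrac12|\omega_i\times x|^2 .
\end{equation}
Let $\mathcal E$ be the span of these functions and the constants. The model is any basis of $\mathcal E$ modulo constants, and its coefficients are the base parameters.

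Split the joints into \emph{blocks} $\mathcal B_1,\mathcal B_2,\dots$, the maximal runs of consecutive parallel axes, starting from the base. Let $n_g$ be the size of $\mathcal B_g$, let $m_g$ be its last joint, and let $g(i)$ be the block of joint $i$. For a missing block we put $n_g=0$ and drop every term and condition that refers to it. We orient the axes of a block alike. Thus, for $i\ge2$, we have $Q_iz=z$ inside a block and $Q_iz\ne\pm z$ at the first joint of a block.

With $\alpha$ the angle between the axes of $\mathcal B_1$ and $\mathcal B_2$, define the \emph{spins}
\begin{equation}\label{spin}
\sigma_i:=\sum_{j\in\mathcal B_{g(i)},\ j\le i}\dot q_j\quad(i\notin\mathcal B_2),
\qquad
\sigma_i:=\sigma_{m_1}\cos\alpha+\sum_{j\in\mathcal B_2,\ j\le i}\dot q_j\quad(i\in\mathcal B_2).
\end{equation}
From \eqref{rec}, $\omega_i^\parallel=\sigma_i+u_{g(i)}$, where $u_1=u_2=0$ and, for $g\ge3$ and $m=m_{g-1}$,
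\begin{equation}\label{u}
u_g:=(Q_{m+1}\omega_m)^\parallel=\kappa_g\omega_m^\parallel+\RE(\beta_g\omega_m^\perp).
\end{equation}
Here $\kappa_g\in\rea$ and $\beta_g\in\mathbb C\setminus\{0\}$ are constants.

The following lemma is the classical regrouping of inertial parameters \cite{GK90,MAY,WEN}, written in complex notation.

\begin{lemma}\label{lemnf}
Put $\chi_i:=(v_i\times\omega_i-\gamma_i)^\perp$. Up to constants, $\mathcal E$ consists of the functions
\begin{equation}\label{nf}
E=\sum_{i=1}^n\Big[a_i\big(\sigma_i^2+2\sigma_iu_{g(i)}\big)+T_i\Big],\qquad
T_i:=\RE\big(b_i\omega_i^\parallel\omega_i^\perp+c_i\chi_i+d_i(\omega_i^\perp)^2\big),
\end{equation}
with $a_i\in\rea$ and $b_i,c_i,d_i\in\mathbb C$.
\end{lemma}

\begin{proof}
The functions \eqref{point} of link $i$ span $\frac12|v_i|^2+h_i$, the components of $v_i\times\omega_i-\gamma_i$ and all quadratic forms in $\omega_i$. The points $x=sz$ are also fixed in link $i-1$. Expanding \eqref{point} in $s$, we see that $\frac12|v_i|^2+h_i$, $(v_i\times\omega_i-\gamma_i)^\parallel$ and $|\omega_i^\perp|^2$ belong to the span of the constants and the energies of the previous links. So does $u_{g(i)}^2$. What remains is $T_i$ and $(\omega_i^\parallel)^2-u_{g(i)}^2$, and the claim follows by induction on $i$.
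\end{proof}

\subsection{Key nonresonance assumption}

\begin{definition}\label{defnr}
A reference is \emph{nonresonant} if its components extend to entire functions of order at most one and, for every $k\in\mathbb Z^n$ with $0<\max_i|k_i|\le4$, the signal $k^\top\dot q_\star$ is not of the form $ce^{at}$ with real constants $c,a$.
\end{definition}

Multisines, polynomials and bounded band-limited signals have order at most one. A multisine is nonresonant if and only if none of these finitely many $k^\top q_\star$ is constant. A polynomial reference is nonresonant if and only if each of them has degree at least two.

The \emph{lift} of a function $f(q,\dot q)$ is the function $f(q,\dot q_\star(t))$ of the independent variables $(q,t)\in\rea^n\times\rea$. We write $\equiv$ for equality of lifts. The next lemma allows us to vary the angles while keeping the velocities of the reference. It is a special case of Borel's theorem on sums of exponentials \cite{BOR}, and we include the usual proof.

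\begin{lemma}\label{lembor}
Let $q_\star$ be nonresonant. Let $f(q,\dot q)$ be a polynomial in $\dot q$ and a trigonometric polynomial of degree at most two in each $q_i$. If $f(q_\star(t),\dot q_\star(t))$ is entire of order at most one, then the lift of $f$ does not depend on $q$.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the field of quotients of entire functions of order at most one. It is closed under differentiation. The lift is $\sum_kf_k(t)e^{\ii k^\top q}$, with $k\in\{-2,\dots,2\}^n$ and $f_k\in\mathbb K$. So it suffices to prove that the functions $e^{\ii k^\top q_\star}$ are linearly independent over $\mathbb K$.

Take a nontrivial relation with the fewest terms, of which there are at least two. Divide it by the term with index $k_0$ and differentiate. The new relation is shorter, so it is trivial. Hence each term of the divided relation is a nonzero constant, and $e^{\ii(k-k_0)^\top q_\star}\in\mathbb K$ for some $k\ne k_0$. An entire function in $\mathbb K$ has order at most one, and by Hadamard's theorem it equals $e^{at+b}$ if it has no zeros \cite[Chapter 1]{HAY}. Then $(k-k_0)^\top\dot q_\star$ is constant, contradicting nonresonance.
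\end{proof}

By \eqref{rec}, the quantities $\omega_i$, $v_i$, $\gamma_i$ and $h_i$ have degree at most one in each angle. Lemma \ref{lembor} therefore applies to all of $\mathcal E$, and we must find the energies whose lift is independent of $q$. For $a\in\rea^n$ and $\rho\in\rea$ put $\ell_g:=\sum_{i\in\mathcal B_g}a_i\sigma_i$ and
\begin{equation}\label{Ear}
E_{a,\rho}:=\sum_{i=1}^na_i\sigma_i^2+2(\ell_3-\rho\sigma_{m_2})u_3+2\sum_{g\ge4}\ell_gu_g .
\end{equation}
This function belongs to $\mathcal E$, by Lemma \ref{lemnf} and because $\sigma_{m_2}u_3$ is a quadratic form in $\omega_{m_2}$. Its lift reduces to $\sum_ia_i\sigma_i^2$ if
\begin{equation}\label{C}
\ell_3\equiv\rho\,\sigma_{m_2},\qquad \ell_g\equiv0\quad(g\ge4).
\end{equation}

\begin{lemma}\label{lemkey}
Let $q_\star$ be nonresonant, with $\sigma_i\not\equiv0$ for all $i\in\mathcal B_2$. If the lift of $E\in\mathcal E$ does not depend on $q$, then $E$ differs by a constant from some $E_{a,\rho}$ satisfying \eqref{C}.
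\end{lemma}

\begin{proof}
Lifts are analytic, so a product of nonzero lifts is nonzero. We also use the following consequence of the fact that a circle is not contained in a line:
\begin{quote}
$(*)$ If $x\in\rea^3$ is not parallel to $z$ and $Q$ is a rotation, then $(QR(\varphi)^\top x)^\perp$ is a nonconstant function of $\varphi$.
\end{quote}

\noindent[Step 1: Nonvanishing] Let $i\in\mathcal B_1$. Then $\omega_i=\sigma_iz$ and $v_i^\parallel=0$, and \eqref{rec} gives
$$
\chi_i=\mu_0e^{-\ii(q_1+\dots+q_i)}+\sum_{j=1}^{i-1}\mu_j\sigma_i\sigma_je^{-\ii(q_{j+1}+\dots+q_i)}
$$
for some constants $\mu_j$. The exponentials are distinct, and the spins of $\mathcal B_1$ have nonzero lifts by nonresonance. So $\chi_i\equiv0$ only if $\chi_i$ is the zero function.

We claim that $\omega_i^\perp\not\equiv0$ for $i\notin\mathcal B_1$, and that the lift of $u_g$ depends on $q$ for $g\ge3$. In $\mathcal B_2$ we have $|\omega_i^\perp|=|\sigma_{m_1}\sin\alpha|\not\equiv0$. Let $g\ge3$ and $m=m_{g-1}$, and suppose $\omega_m^\perp\not\equiv0$. By \eqref{u}, the lift of $u_g$ depends on $q_m$. For $i\in\mathcal B_g$ we have $|\omega_i^\perp|=|(Q_{m+1}\omega_m)^\perp|$, whose lift is nonzero by $(*)$. The claim follows by induction. In particular, $\omega_i^\parallel\not\equiv0$ for every $i$.

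\medskip\noindent[Step 2: The role of gravity] Let $i\notin\mathcal B_1$, let $b,c\in\mathbb C$, and let $\ell$ be a linear form in $\dot q$ with constant complex coefficients. We claim that
\begin{equation}\label{grav}
b\,\omega_i^\parallel\omega_i^\perp+c\,\chi_i+\ell\,\omega_i^\perp\equiv0\quad\Longrightarrow\quad c=0 .
\end{equation}
If $c\ne0$, then
\begin{equation}\label{K}
\gamma_i^\perp\equiv(v_i\times\omega_i)^\perp+c^{-1}(b\,\omega_i^\parallel+\ell)\,\omega_i^\perp .
\end{equation}
The right side does not depend on $q_1$, so $\gamma_1$ is parallel to $z$ by $(*)$. With $m=m_1$, the vector $\gamma_m$ is then a nonzero constant multiple of $z$. Hence $\gamma_i^\perp$ does not depend on $q_m$, and by $(*)$ it does depend on $q_{m+1}$.

By nonresonance and Hadamard's theorem, the lift of $\sigma_m$ has a zero $t_0\in\mathbb C$. Identity \eqref{K} is polynomial in $\dot q_\star(t)$, so it holds at $t_0$. There $\omega_m=0$ and $\omega_{m+1}=\dot q_{m+1}z$. By \eqref{rec}, $\omega_i$ is then independent of $q_m$ and $q_{m+1}$, and
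$$
v_i=L(q_{m+1},\dots,q_i)\,v_m+\tilde v,
$$
where $L$ is a matrix and $\tilde v$ is also independent of $q_m$ and $q_{m+1}$. Since $v_m^\parallel=0$, the mean of $v_m$ over $q_m$ is zero. Averaging \eqref{K} over $q_m$ thus shows that $\gamma_i^\perp$ does not depend on $q_{m+1}$. This contradiction proves \eqref{grav}.

\medskip\noindent[Step 3: Elimination] Write $E$ as in \eqref{nf}, giving the coefficient zero to any function that is identically zero. Put $\widetilde T_i:=T_i+2\ell_gu_g$ if $i=m_{g-1}$ for an existing block $g\ge3$, and $\widetilde T_i:=T_i$ otherwise. Then
$$
E=\sum_ia_i\sigma_i^2+\sum_i\widetilde T_i,
$$
and the only angles in $\widetilde T_i$ are $q_1,\dots,q_i$.

We prove, for $i=n,\dots,1$, that the lift of $\widetilde T_i$ is independent of $q$. If this holds for all larger indices, that lift is at least independent of $q_i$. Now $\omega_i^\parallel$ does not depend on $q_i$, while $\omega_i^\perp$ and $\chi_i$ are proportional to $e^{-\ii q_i}$. The second and first harmonics in $q_i$ give
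$$
d_i(\omega_i^\perp)^2\equiv0,\qquad b_i\omega_i^\parallel\omega_i^\perp+c_i\chi_i+2\beta_g\ell_g\omega_i^\perp\equiv0,
$$
where the last term is present only if $i=m_{g-1}$ with $g\ge3$.

For $i\in\mathcal B_1$, Step 1 yields $T_i=0$. For $i\notin\mathcal B_1$, Steps 1 and 2 yield $c_i=d_i=0$ and $b_i\omega_i^\parallel+2\beta_g\ell_g\equiv0$. There are three cases.
\begin{itemize}
\item The term with $\ell_g$ is absent. Then $b_i=0$, so $T_i=0$.
\item $i=m_{g-1}$ with $g\ge4$. The lift of $\omega_i^\parallel$ depends on $q$ and that of $\ell_g$ does not. So $T_i=0$ and $\ell_g\equiv0$.
\item $i=m_2$ and $g=3$. Then $\ell_3\equiv\rho\sigma_{m_2}$ with $\rho:=-b_i/(2\beta_3)$, which must be real. By \eqref{u}, $T_i=-2\rho\sigma_{m_2}u_3+2\rho\kappa_3\sigma_{m_2}^2$, so $\widetilde T_i\equiv2\rho\kappa_3\sigma_{m_2}^2$.
\end{itemize}
In each case the lift of $\widetilde T_i$ is independent of $q$, which completes the induction. Adding $2\rho\kappa_3$ to $a_{m_2}$ we obtain \eqref{Ear} and \eqref{C}.
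\end{proof}

\subsection{Main excitation result}

We can now characterize the rich references. The conditions involve only the $n$ spins, and not the link lengths or offsets.

\begin{proposition}\label{promain}
Consider an arm satisfying Assumption \ref{ass} and a nonresonant reference.
\begin{enumerate}[(i)]
\item The reference is torque-rich if and only if no spin $\sigma_i$ with $i\in\mathcal B_2$ is constant along it.
\item The reference is power-rich if and only if $a=0$ is the only vector in $\rea^n$ such that, along it,
\begin{equation}\label{crit}
\sum_{i=1}^na_i\sigma_i^2\ \text{is constant},\qquad
\sum_{i\in\mathcal B_3}a_i\sigma_i\in\rea\,\sigma_{m_2},\qquad
\sum_{i\in\mathcal B_g}a_i\sigma_i=0\quad(g\ge4).
\end{equation}
\end{enumerate}
The ``only if'' parts hold for every reference, resonant or not.
\end{proposition}

\begin{proof}
Let $a\ne0$ satisfy \eqref{C}, with $\rho=0$ if $\ell_3\equiv0$. Let $j$ be the largest index with $a_j\ne0$. If $\rho\ne0$, then $j>m_2$. In all cases, therefore, \eqref{Ear} gives
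\begin{equation}\label{last}
\frac{\partial E_{a,\rho}}{\partial\dot q_j}=2a_j\omega_j^\parallel,\qquad
\frac{\partial E_{a,\rho}}{\partial q_j}=0,\qquad
(\tau_{E_{a,\rho}})_j=2a_j\frac{d}{dt}\omega_j^\parallel .
\end{equation}
In particular, $E_{a,\rho}$ is not a constant function.

\medskip\noindent[Necessity] If $\sigma_i$ is constant along the reference for some $i\in\mathcal B_2$, then $E=\sigma_i^2\in\mathcal E$ has $\tau_E=0$ along it. If $a\ne0$ satisfies \eqref{crit}, then $E_{a,\rho}$ is constant along it.

\medskip\noindent[Sufficiency] The condition in (ii) implies the one in (i), as is seen by taking for $a$ a unit vector. So under either condition Lemmas \ref{lembor} and \ref{lemkey} apply. They show that an energy which is constant along the reference equals $E_{a,\rho}$, up to a constant, with $a$ satisfying \eqref{crit}. If $a=0$, then \eqref{C} gives $\rho=0$ and the energy is constant. This proves (ii).

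For (i), let $\tau_E=0$ along the reference. Then $E$ is constant along it, so it has the form just described. If $a\ne0$, then $\omega_j^\parallel$ is constant along the reference by \eqref{last}, and its lift is independent of $q$ by Lemma \ref{lembor}. By Step 1 above, $j\in\mathcal B_1\cup\mathcal B_2$, and so $\omega_j^\parallel=\sigma_j$. A constant spin is excluded in $\mathcal B_1$ by nonresonance and in $\mathcal B_2$ by hypothesis. Hence $a=0$.
\end{proof}

\begin{remark}\label{remline}
Consider a straight line in joint space, $q_\star=c+A\,s(t)$, where $s$ is a sinusoid or a polynomial of degree at least two. It is torque-rich for all $A$ outside finitely many hyperplanes. Thus one frequency, or one polynomial point-to-point move, identifies all base parameters of any arm from the torques. For $n\ge2$ no straight line is power-rich, whatever $s$ is, because $\sigma_1^2$ and $\sigma_2^2$ are linearly dependent along it.
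\end{remark}

\subsection{Number of frequencies}

Fix frequencies $w_1,\dots,w_r$, with $r\ge1$. Let $D$ be twice the number of distinct nonzero values of $|w_j\pm w_k|$, for $1\le j,k\le r$. We always have $D\le2r^2$, with equality for rationally independent frequencies and for $w_j=4^j$. For the first $r\ge2$ harmonics of a fundamental frequency, $D=4r$. Define
\begin{equation}\label{nu}
\nu(r):=n_1+n_2+(n_3+1-2r)_++\sum_{g\ge4}(n_g-2r)_+ .
\end{equation}

\begin{proposition}\label{procount}
Consider an arm satisfying Assumption \ref{ass}.
\begin{enumerate}[(i)]
\item If $\nu(r)>D$, no multisine with these frequencies is power-rich.
\item If $\nu(r)\le D$, the multisine \eqref{ms} is power-rich for every $c$ and all amplitudes outside a proper algebraic subset.
\end{enumerate}
Consequently, the least number of frequencies for the power balance is the least $r$ with $\nu(r)\le2r^2$. It is at most $\lceil\sqrt{n/2}\,\rceil$, with equality for planar arms.
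\end{proposition}

\begin{proof}
Let $\mathcal F$ be the $2r$-dimensional space spanned by the $\cos w_jt$ and $\sin w_jt$. By \eqref{spin}, the map from the amplitudes to $(\sigma_1,\dots,\sigma_n)\in\mathcal F^n$ is a linear bijection. By polarization, the squares of the elements of $\mathcal F$ span the space $\mathcal Q$ generated by the constants and the sinusoids of frequencies $|w_j\pm w_k|$. It has dimension $D+1$, and the space $\mathcal Q'$ of its derivatives has dimension $D$.

Let $\mathcal A$ be the space of vectors $a$ satisfying the last two conditions in \eqref{crit}. The criterion of Proposition \ref{promain}(ii) is the injectivity of
\begin{equation}\label{map}
\mathcal A\to\mathcal Q',\qquad a\mapsto\sum_ia_i(\sigma_i^2)' .
\end{equation}

\noindent[Proof of (i)] If $\sigma_{m_2}\equiv0$, this map is not injective. Otherwise, $\mathcal A$ is defined by at most $2r-1$ linear conditions on the entries in $\mathcal B_3$ and at most $2r$ on those in each later block. Hence $\dim\mathcal A\ge\nu(r)>D$, and again the map is not injective.

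\medskip\noindent[Proof of (ii)] Call a joint \emph{initial} if it is among the first $2r-1$ of $\mathcal B_3$, or among the first $2r$ of a later block. Exactly $\nu(r)$ joints are not initial. We choose the spins one at a time, keeping \eqref{map} injective on the subspace $\mathcal A_i$ of vectors supported in $\{1,\dots,i\}$. Let $X_i$ be the image of $\mathcal A_i$.

If $i$ is initial, choose $\sigma_i$ linearly independent of the previous spins in its block, together with $\sigma_{m_2}$ if $i\in\mathcal B_3$. Then $\mathcal A_i=\mathcal A_{i-1}$.

If $i$ is not initial, any choice $\sigma_i=f\in\mathcal F$ adds one generator to $\mathcal A_{i-1}$. Its image can be taken as $(f^2)'+\Lambda f$, with $\Lambda$ linear. Indeed, $\Lambda=0$ in the first two blocks. In a later block we expand $f$ in the basis of $\mathcal F$ formed by the initial spins, together with $\sigma_{m_2}$ in the case of $\mathcal B_3$. Since $\dim X_{i-1}<\nu(r)\le D$, there is $f$ with $(f^2)'\notin X_{i-1}$. At least one of the choices $\sigma_i=\pm f$ then preserves injectivity.

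The resulting spins give full column rank to the linear system in $(a,\rho)$ formed by \eqref{C} and $\sum_ia_i(\sigma_i^2)'=0$. Its coefficients are polynomial in the amplitudes, so the rank is full outside a proper algebraic subset. Nonresonance excludes finitely many further proper subspaces, and Proposition \ref{promain} applies.

The last assertions follow from $\nu(r)\le n$, with equality when there is only one block.
\end{proof}

\subsection{Extension to viscous friction}

As in \cite{CER}, let the applied torque now be $\tau_E+\diag\{\phi\}\dot q$, with $\phi\in\rea^n$ also unknown. The power is then $\dot E+\sum_i\phi_i\dot q_i^2$. Richness now means that the torque, respectively the power, vanishes along the reference only if $E$ is a constant function and $\phi=0$. Lemma \ref{lempe} is unchanged.

\begin{proposition}\label{profric}
Consider an arm satisfying Assumption \ref{ass}, with unknown viscous friction.
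\begin{enumerate}[(i)]
\item The reference $c+A\sin wt$ is torque-rich for all $A$ outside finitely many hyperplanes.
\item Parts (i) and (ii) of Proposition \ref{procount} hold with $\nu(r)+n-1$ in place of $\nu(r)$. In particular, the power balance needs at most $\lceil\sqrt n\,\rceil$ frequencies, with equality for planar arms.
\end{enumerate}
\end{proposition}

\begin{proof}
If the power vanishes along a nonresonant reference, then $E(q_\star,\dot q_\star)$ is a primitive of $-\sum_i\phi_i\dot q_{\star i}^2$, so it is entire of order at most one. Provided the spins of $\mathcal B_2$ are nonzero, Lemmas \ref{lembor} and \ref{lemkey} again give $E=E_{a,\rho}$, up to a constant, together with \eqref{C}.

\medskip\noindent[Proof of (i)] Take $A$ such that the reference is nonresonant and these spins are nonzero, and let the torque vanish. If $a\ne0$, then \eqref{last} gives $2a_j\frac d{dt}\omega_j^\parallel+\phi_j\dot q_j=0$ along the reference. By Lemma \ref{lembor}, the lift of $\omega_j^\parallel$ is independent of $q$, so $j\in\mathcal B_1\cup\mathcal B_2$ and $\omega_j^\parallel=\sigma_j$. This is impossible, because $\dot\sigma_j$ is a nonzero multiple of $\sin wt$ and $\dot q_j$ is a multiple of $\cos wt$. So $a=0$ and $\rho=0$, and then $\phi=0$.

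\medskip\noindent[Proof of (ii)] The map \eqref{map} is replaced by
$$
\mathcal A\times\rea^n\to\mathcal Q,\qquad(a,\phi)\mapsto\sum_ia_i(\sigma_i^2)'+\sum_i\phi_i\dot q_i^2 .
$$
As before, its injectivity is necessary for power-richness, and it is sufficient for nonresonant references. Injectivity requires $\nu(r)+n\le D+1$.

Assume this inequality and repeat the successive choice of the spins. With $\sigma_i=f$ we have $\dot q_i=f-s$, where $s\in\mathcal F$ is already fixed. Let $X\subset\mathcal Q$ be the image built so far. At an initial joint the only new vector is $(f-s)^2$. Since $X\ne\mathcal Q$, a generic $f$ puts it outside $X$ and also has the required independence from the previous spins.

At any other joint the new vectors are $(f-s)^2$ and $(f^2)'+\Lambda f$, and $X$ has codimension at least two. Since $f$ may be multiplied by a large number, it suffices to make $f^2$ and $(f^2)'$ independent modulo $X$. Let $\pi_1,\pi_2$ be independent functionals on $\mathcal Q$ that vanish on $X$, and let $f_0:=\sum_j\cos w_jt$. Every frequency of $\mathcal Q$, including zero, occurs in $f_0^2$, so the translates of $f_0^2$ span $\mathcal Q$. The two analytic functions $\zeta\mapsto\pi_k\big(f_0^2(\cdot+\zeta)\big)$ are therefore linearly independent, and their Wronskian is nonzero at some $\zeta$. The choice $f=f_0(\cdot+\zeta)$ has the desired property.

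Genericity of the amplitudes follows as in Proposition \ref{procount}. Finally, $2n-1\le2r^2$ is equivalent to $n\le r^2$.
\end{proof}

Table \ref{tab} evaluates these results for some common architectures.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Arm & Block sizes & Torque & Power & Power, with friction\\
\hline
Planar, $2$ joints & $(2)$ & $1$ & $1$ & $2$\\
Planar, $n$ joints & $(n)$ & $1$ & $\lceil\sqrt{n/2}\,\rceil$ & $\lceil\sqrt n\,\rceil$\\
PUMA type & $(1,2,1,1,1)$ & $1$ & $2$ & $2$\\
UR type & $(1,3,1,1)$ & $1$ & $2$ & $3$\\
$7$ joints, no parallel neighbors & $(1,\dots,1)$ & $1$ & $1$ & $2$\\
\hline
\end{tabular}
\caption{Least number of frequencies in a rich reference.}\label{tab}
\end{table}

\begin{remark}
The cost is governed by parallel axes rather than by the number of parameters. Without friction, the power supplied along one generic ellipse determines all base parameters of the seven-joint arm in Table \ref{tab}. No reference with one frequency does this for a planar arm with three joints.
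\end{remark}

\subsection{The $2$-DOF robot manipulator}

The model simulated in \cite{ORT,ROB} consists, up to additive constants and nonzero factors, of
\begin{equation}\label{five}
\tfrac12\dot q_1^2,\quad \dot q_1(\dot q_1+\dot q_2)\cos q_2,\quad \dot q_1\dot q_2+\tfrac12\dot q_2^2,\quad \sin(q_1+q_2),\quad \sin q_1 .
\end{equation}
Its link lengths are unknown, so we treat it directly.

\begin{proposition}\label{proex}
The reference used in \cite{ORT},
$$
q_\star(t)=\col(0.4\pi\sin2t+0.2\pi,\ 0.3\pi\cos t+0.3\pi),
$$
is power-rich for \eqref{five}. Hence $\Omega_P$ and $\Omega_\tau$ are both PE under every controller that achieves asymptotic tracking.
\end{proposition}

\begin{proof}
The two joints move at different frequencies, so the reference is nonresonant. Suppose a combination of \eqref{five} is constant along it. By Lemma \ref{lembor}, the second, fourth and fifth coefficients are zero. Along the reference, the only nonzero frequency of the first function is $4$, while those of the third are $1$, $2$ and $3$. So their coefficients are zero as well, and Lemma \ref{lempe} completes the proof.
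\end{proof}

\begin{remark}
In this example the vector $\mathcal S(\theta)$ determines the positive lengths and masses $\theta$. Proposition \ref{proex} thus refutes the non-identifiability conjectured in \cite{ORT}. It also shows that slow convergence along this reference reflects a low level of excitation, and not the absence of PE.
\end{remark}

\section{Conclusions}\label{sec5}

The power-balance parameterization is identifiable for every analytic EL model, and we have computed what it costs in frequencies. In the worst case over all models it needs $n+1$ instead of $n$. For a revolute arm it needs the least $r$ with $\nu(r)\le2r^2$, or $\nu(r)+n-1\le2r^2$ with viscous friction, instead of one.

The following questions are not answered here.
\begin{enumerate}[{\bf R1}]
\item Our results concern the rank of the excitation Gramian and give no lower bound on its smallest eigenvalue. A reference with the least number of frequencies may be badly conditioned, and it would be useful to know how the best achievable level grows with $r$.
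\item Prismatic joints and rotor inertias are covered by Proposition \ref{progen}, but not by the exact counts of Section \ref{sec4}. Coulomb friction is covered by neither.
\item The lower bounds concern the full vector $\mathcal S$, which is what $\det\Phi$ measures. An estimator that exploits the nonlinear relations among the entries of $\mathcal S(\theta)$ might recover $\theta$ from fewer frequencies.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{BOR} \'E. Borel, Sur les z\'eros des fonctions enti\`eres, \emph{Acta Mathematica}, vol. 20, 1897.

\bibitem{BS} S. Boyd and S. Sastry, Necessary and sufficient conditions for parameter convergence in adaptive control, \emph{Automatica}, vol. 22, no. 6, 1986.

\bibitem{CER} L. Cervantes-P\'erez, J. G. Romero, R. Ortega, V. Santib\'a\~nez and J. Sandoval, Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: Experimental validation, arXiv:2609.27010, 2026.

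\bibitem{GK88} M. Gautier and W. Khalil, On the identification of the inertial parameters of robots, \emph{Proc. 27th IEEE Conf. on Decision and Control}, 1988.

\bibitem{GK90} M. Gautier and W. Khalil, Direct calculation of minimum set of inertial parameters of serial robots, \emph{IEEE Trans. Robotics and Automation}, vol. 6, no. 3, 1990.

\bibitem{GK92} M. Gautier and W. Khalil, Exciting trajectories for the identification of base inertial parameters of robots, \emph{Int. J. Robotics Research}, vol. 11, no. 4, 1992.

\bibitem{HAY} W. K. Hayman, \emph{Meromorphic Functions}, Clarendon Press, Oxford, 1964.

\bibitem{KAR} P. Karg, F. K\"opf, C. A. Braun and S. Hohmann, Excitation for adaptive optimal control of nonlinear systems in differential games, arXiv:2105.02260, 2021.

\bibitem{LK} J.-S. Lin and I. Kanellakopoulos, Nonlinearities enhance parameter convergence in strict feedback systems, \emph{IEEE Trans. Automatic Control}, vol. 44, no. 1, 1999.

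\bibitem{LOR} A. Lor\'ia, E. Panteley, D. Popovi\'c and A. R. Teel, Persistency of excitation for uniform convergence in nonlinear control systems, arXiv:math/0301335, 2003.

\bibitem{MAY} H. Mayeda, K. Yoshida and K. Osuka, Base parameters of manipulator dynamic models, \emph{IEEE Trans. Robotics and Automation}, vol. 6, no. 3, 1990.

\bibitem{ORT} R. Ortega, V. Gromov, E. Nu\~no, A. Pyrkin and J. G. Romero, Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: Application to system identification and adaptive control, arXiv:1910.08016, 2019. Revised version in \emph{Automatica}, vol. 127, 109544, 2021.

\bibitem{PAD} A. Padoan, G. Scarciotti and A. Astolfi, A geometric characterisation of persistently exciting signals generated by autonomous systems, \emph{Proc. IFAC Symp. on Nonlinear Control Systems}, 2016.

\bibitem{PSW} M. Pr\"ufer, C. Schmidt and F. Wahl, Identification of robot dynamics with differential and integral models: A comparison, \emph{Proc. IEEE Int. Conf. on Robotics and Automation}, 1994.

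\bibitem{ROB} J. G. Romero, R. Ortega and A. Bobtsov, Parameter estimation and adaptive control of Euler-Lagrange systems using the power balance equation parameterization, arXiv:2106.08248, 2021.

\bibitem{SL88} J.-J. E. Slotine and W. Li, Adaptive manipulator control: A case study, \emph{IEEE Trans. Automatic Control}, vol. 33, no. 11, 1988.

\bibitem{SL89} J.-J. E. Slotine and W. Li, Composite adaptive control of robot manipulators, \emph{Automatica}, vol. 25, no. 4, 1989.

\bibitem{SWE} J. Swevers, C. Ganseman, D. B. T\"ukel, J. De Schutter and H. Van Brussel, Optimal robot excitation and identification, \emph{IEEE Trans. Robotics and Automation}, vol. 13, no. 5, 1997.

\bibitem{WEN} P. M. Wensing, G. Niemeyer and J.-J. E. Slotine, A geometric characterization of observability in inertial parameter identification, arXiv:1711.03896, 2017.

\end{thebibliography}

\end{document}
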